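\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,bm}
\usepackage[margin=2.2cm]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}

\newcommand{\rhb}{{\bm\rho}}
\newcommand{\rd}{{\bm\rho}_{\rm d}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Pc}{\mathcal{P}_\ast}
\newcommand{\Xs}{\mathsf{X}}
\newcommand{\Us}{\mathsf{U}}
\newcommand{\Hs}{\mathsf{H}}
\newcommand{\Ls}{\mathsf{L}}
\newcommand{\Pd}{\mathsf{P}_{\rm d}}
\newcommand{\Ad}{\mathsf{A}_{\rm d}}
\newcommand{\Qd}{\mathsf{Q}_{\rm d}}
\newcommand{\nF}[1]{\|#1\|_{\rm F}}

\title{Blended Dynamics in Open Quantum Networks:\\ A Short Proof of Orbit Attraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

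\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the orbit attraction theorem of Wen, Ren, Wang, Shim, and Shi. The theorem concerns finitely many qubits that evolve under a time-independent Lindblad generator and are coupled by swaps along a fixed, connected, undirected graph. It states that, on every compact interval of positive times, the network state approaches the solution of the blended coherent dynamics as the coupling gain grows. Our proof uses one auxiliary trajectory, obtained by driving the swap couplings alone with the blended solution. This trajectory stays close to the blended solution, and for that very reason it almost solves the network equation. These two inequalities give the theorem together with its explicit gain, which grows at most linearly with the time horizon. The argument needs no fast--slow coordinates, Lyapunov or Gr\"onwall inequality, reduced resolvent, or stability analysis of the blended system. We also recover the accompanying symmetrization theorem and, when the generator is a sum of single-qubit generators that are blended by averaging, the two theorems on reduced states.
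\end{abstract}

\section{Introduction}

Swap interactions play the role of diffusive couplings in networks of qubits. They were used for quantum gossip in \cite{MST}, and \cite{Shi} analyzed their continuous-time version through a quantum Laplacian. Acting alone on a connected graph, they drive every state to its average over permutations of the qubits. In classical networks, the competition between strong diffusive couplings and heterogeneous node dynamics is described by the blended dynamics of \cite{Kim,LeeShim}.

Recently, \cite{Wen} brought these two subjects together. Its most general approximation result, Theorem~3 there, says that a strongly swap-coupled open network follows a \emph{blended coherent dynamics} on the permutation-invariant operators. The accompanying gain condition is polynomial in the time horizon. The proof separates fast and slow coordinates, treats the former by a differential inequality, and treats the latter through a Jordan-form bound on the blended propagator.

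Meanwhile, limits of the same type have a long history in semigroup theory \cite{Kurtz}, and are known in physics as strong damping or Zeno limits. They have been derived by analytic perturbation theory \cite{ZCV}, by Kato's adiabatic method \cite{BFNPY}, by a perturbation series \cite{Salzmann}, and by an integration-by-parts lemma \cite{BFGY}. Related results for integral equations appear in \cite{BK}, and trace-norm estimates for boundary-driven systems in \cite{CHL}. In particular, \cite[Corollary~1 and Remark~2]{BFNPY} already contain the limit considered here, with an error linear in time. Our contribution is therefore a simpler proof, and we do not claim a new limit theorem.

In this paper, we write the blended dynamics as an integral equation and replace the permutation average in it by the propagator of the swap couplings. The resulting trajectory is close to both the blended state and the network state. For time-independent qubit networks on a fixed, connected, undirected graph, we obtain the following.
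\begin{itemize}
\item For an arbitrary Hamiltonian, dissipation, and initial state, we prove \cite[Theorem~3]{Wen} with its gain condition. The unspecified polynomial in that condition is replaced by the constant $2^{n/2}$, where $n$ is the number of qubits. The symmetrization result \cite[Theorem~4]{Wen} is also recovered with its gain.
\item When the Hamiltonian and the dissipators act on single qubits, we deduce \cite[Theorem~2]{Wen} by a partial trace, and then the result \cite[Theorem~1]{Wen} for relaxing blended dynamics. Here the blended generator is the average of the local generators, as in the proofs of \cite{Wen}, and the gain formulas are our own.
\end{itemize}

Section~\ref{sec:pre} records the two standard facts that we use, and Section~\ref{sec:model} sets up the network. Section~\ref{sec:coh} states the main theorem and compares its proof with earlier ones. Section~\ref{sec:cla} turns to reduced states, and Section~\ref{sec:con} closes the paper. The proofs are collected in the appendices, with the main one in Appendix~\ref{app:main}.

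\section{Preliminaries}
\label{sec:pre}

\subsection{Open Quantum Systems}

Fix $n\ge2$. We work in the real Hilbert space of Hermitian $2^n\times2^n$ matrices, with inner product $\langle\Xs,\mathsf Y\rangle=\mathrm{tr}(\Xs\mathsf Y)$ and Frobenius norm $\nF{\cdot}$. The induced norm of a linear map is written $\|\cdot\|$. A density operator $\rhb$ is positive semi-definite with trace one, so $\nF{\rhb}\le1$. A \emph{Lindblad generator} is a map of the form
\begin{equation}
\label{eq:lind}
\Xs\mapsto-\frac{\imath}{\hbar}[\Hs,\Xs]+\sum_l\gamma_l\mathcal D(\Ls_l)\Xs,\qquad
\mathcal D(\Ls)\Xs=\Ls\Xs\Ls^\dagger-\tfrac12\big(\Ls^\dagger\Ls\Xs+\Xs\Ls^\dagger\Ls\big),
\end{equation}
with $\Hs$ Hermitian and finitely many rates $\gamma_l>0$. The semigroup it generates maps density operators to density operators \cite{Lindblad}.

Let $\Phi$ be any linear map that takes density operators to density operators. Diagonalizing $\Xs=\sum_i x_i|\psi_i\rangle\langle\psi_i|$ and using the Cauchy--Schwarz inequality gives our first fact,
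\begin{equation}
\label{eq:bounded}
\nF{\Phi\Xs}\le\sum_i|x_i|\le M\nF{\Xs},\qquad M:=2^{n/2}.
\end{equation}

\subsection{The Quantum Laplacian}

Let $\mathrm G=(\mathbb V,\mathbb E)$ be a connected undirected graph on $\mathbb V=\{1,\dots,n\}$ with edge weights $a_{jk}>0$. Write $\Us_\pi$ for the unitary that permutes the qubits according to $\pi$, and $\Us_{jk}$ for the swap of qubits $j$ and $k$. Following \cite{MST,Shi}, define the quantum Laplacian and the permutation average by
\[
\Qc\Xs=\sum_{\{j,k\}\in\mathbb E}a_{jk}(\Xs-\Us_{jk}\Xs\Us_{jk}),\qquad
\Pc\Xs=\frac1{n!}\sum_\pi\Us_\pi\Xs\Us_\pi^\dagger .
\]
Conjugation by a swap is a self-adjoint involution. Hence $\Qc$ is self-adjoint, and
$\langle\Xs,\Qc\Xs\rangle=\frac12\sum_{\{j,k\}\in\mathbb E} a_{jk}\nF{\Xs-\Us_{jk}\Xs\Us_{jk}}^2\ge0$.
The transpositions along the edges of a connected graph generate all permutations. So $\ker\Qc$ consists of the permutation-invariant matrices, and $\Pc$ is the orthogonal projection onto it. If $\lambda$ is the smallest positive eigenvalue of $\Qc$, diagonalizing $\Qc$ gives our second fact,
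\begin{equation}
\label{eq:decay}
\nF{(e^{-t\Qc}-\Pc)\Xs}\le e^{-\lambda t}\nF{\Xs-\Pc\Xs}\le e^{-\lambda t}\nF{\Xs},\qquad t\ge0.
\end{equation}

\section{Diffusively Coupled Quantum Networks}
\label{sec:model}

Let $\Ac$ be a time-independent Lindblad generator \eqref{eq:lind} on the $n$ qubits. It contains the network Hamiltonian and the environmental dissipation. Adding the swap couplings with gain $K_c>0$ gives the model of \cite{Wen},
\begin{equation}
\label{eq:net}
\frac{d\rhb}{dt}=\Ac\rhb+K_c\sum_{\{j,k\}\in\mathbb E}a_{jk}\mathcal D(\Us_{jk})\rhb=(\Ac-K_c\Qc)\rhb,
\end{equation}
where $\rhb(0)$ is any density operator. The map $\Ac-K_c\Qc$ is again a Lindblad generator, so \eqref{eq:bounded} applies to $e^{t(\Ac-K_c\Qc)}$ for all $t\ge0$ and all $K_c>0$. Throughout, we write
\[
\alpha:=\|\Ac\|,\qquad C:=\nF{\rhb(0)-\Pc\rhb(0)}\le1 .
\]

\section{Coherent Behaviors under Strong Coupling}
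\label{sec:coh}

In this section, no further assumption is placed on $\Ac$ or on $\rhb(0)$.

\subsection{Blended Coherent Dynamics}

\begin{definition}[Blended Coherent Dynamics]
The blended coherent state $\rd(t)$ of \eqref{eq:net} is the solution of
\begin{equation}
\label{eq:blend}
\frac{d\rd}{dt}=\Pc\Ac\rd,\qquad\rd(0)=\Pc\rhb(0).
\end{equation}
\end{definition}

This is \cite[Definition~2]{Wen} written without coordinates. There, $\Ad$ and $\Qd$ are the matrices of $\Ac$ and $\Qc$ after vectorization, and the columns of $\Pd$ are a real orthonormal basis of $\ker\Qd$. The blended system is $\dot\yb_{\rm d}=\Pd^\top\Ad\Pd\yb_{\rm d}$ with $\yb_{\rm d}(0)=\Pd^\top\mathrm{vec}(\rhb(0))$. Since $\Pd\Pd^\top$ is the matrix of $\Pc$, multiplying by $\Pd$ shows that $\tilde\yb_{\rm d}:=\Pd\yb_{\rm d}$ equals $\mathrm{vec}(\rd)$. Moreover, $\alpha\le\|\Ad\|$, and $\lambda$ is the smallest positive eigenvalue of $\Qd$.

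\subsection{Orbit Attraction and Symmetrization}

Our main result is \cite[Theorem~3]{Wen}, stated with an explicit error bound.

\begin{theorem}
\label{thm:main}
For all $K_c>0$ and $t\ge0$, the solutions of \eqref{eq:net} and \eqref{eq:blend} satisfy
\begin{equation}
\label{eq:main}
\nF{\rhb(t)-\rd(t)}\le Ce^{-K_c\lambda t}+\frac{D(t)}{K_c},\qquad
D(t):=\frac{\alpha}{\lambda}+\frac{M\alpha}{\lambda}(C+\alpha t).
\end{equation}
In particular, given $\eta>0$ and $T_2\ge T_1>0$, there is $K_c^\ast>0$ such that $\nF{\rhb(t)-\rd(t)}\le\eta$ whenever $K_c\ge K_c^\ast$ and $t\in[T_1,T_2]$.
\end{theorem}

Appendix~\ref{app:main} contains the proof. With the convention $\ln0=-\infty$, one may take any positive
\begin{equation}
\label{eq:gain}
K_c^\ast\ge\max\left\{\frac1{T_1\lambda}\ln\frac{2C}\eta,\ \frac{2D(T_2)}\eta\right\}.
\end{equation}
The gain in \cite{Wen} has the same form, with $M$ replaced by $M_{\rm d}\sum_{j=0}^{m_{\rm d}}T_2^j$ for some unspecified $M_{\rm d},m_{\rm d}>0$. Thus \eqref{eq:gain} establishes that gain with $M_{\rm d}=2^{n/2}$ and any $m_{\rm d}$.

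The distance to the permutation-invariant operators can be bounded without a time horizon. This is \cite[Theorem~4]{Wen}, which is not used in the proof of Theorem~\ref{thm:main}.

\begin{theorem}
\label{thm:sym}
For all $K_c>0$ and $t\ge0$, the solution of \eqref{eq:net} satisfies
\[
\nF{\rhb(t)-\Pc\rhb(t)}\le Ce^{-K_c\lambda t}+\frac{\alpha}{K_c\lambda}.
\]
In particular, given $\eta,T_1>0$, this distance is at most $\eta$ for all $t\ge T_1$ whenever
$K_c\ge\max\big\{\frac1{T_1\lambda}\ln\frac{2C}\eta,\frac{2\alpha}{\eta\lambda}\big\}$.
\end{theorem}

The proof, in Appendix~\ref{app:sym}, is the argument of \cite[Theorem~3.1]{CHL} applied to swaps.

\medskip
\noindent{\bf Example 1}. Take $n=2$, $a_{12}=1$, no environment, and $\Hs=\frac\hbar4(\sigma_z^{(1)}-\sigma_z^{(2)})$, where $\sigma_z^{(j)}$ is the Pauli operator on qubit $j$. On the span of $|01\rangle$ and $|10\rangle$, the Hamiltonian acts as $\frac\hbar2\sigma_z$ and the swap as $\sigma_x$. States $\frac12(\mathsf I+x\sigma_x+y\sigma_y)$ supported on this span obey
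\[
\dot x=-y,\qquad\dot y=x-2K_cy .
\]
Start from $(x,y)=(1,0)$. Then $C=0$ and $\rd(t)\equiv\rhb(0)$. For $K_c>1$ and $r_\pm=K_c\pm\sqrt{K_c^2-1}$,
\[
x(t)=\frac{r_+e^{-r_-t}-r_-e^{-r_+t}}{r_+-r_-},\qquad y(t)=\frac{e^{-r_-t}-e^{-r_+t}}{r_+-r_-}.
\]
The squared error is $\frac12((1-x)^2+y^2)$, so for each $t>0$,
\[
\lim_{K_c\to\infty}K_c\nF{\rhb(t)-\rd(t)}=\sqrt{(1+t^2)/8}.
\]
Hence neither the order $1/K_c$ nor the linear growth of $D(t)$ in \eqref{eq:main} can be improved in general.\hfill$\square$

\subsection{Comparison with Earlier Proofs}

The proof of Theorem~\ref{thm:main} inserts between $\rhb$ and $\rd$ the solution of
\begin{equation}
\label{eq:aux}
\frac{d\zb}{dt}=\Ac\rd-K_c\Qc\zb,\qquad\zb(0)=\rhb(0).
\end{equation}
In other words, $\zb$ is one Picard iterate for the network equation, started from the blended solution. The difference $\zb-\rd$ is small by \eqref{eq:decay}, and the residual of $\zb$ in \eqref{eq:net} is $\Ac(\rd-\zb)$. One estimate therefore controls both.

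The proof in \cite{Wen} propagates its error with the blended flow, whose growth must then be bounded. For this, it infers the location of the spectrum of $\Pd^\top\Ad\Pd$ from that of $\Ad$. That step needs a further argument, since a compression of a stable matrix can be unstable: $\left[\begin{smallmatrix}1&-2\\2&-3\end{smallmatrix}\right]$ has the double eigenvalue $-1$ and a positive diagonal entry. We propagate the residual with the network flow, which is bounded because it preserves density operators. The boundedness of the blended flow is then a consequence of the proof.

The closest quantitative argument known to us is \cite[Lemma~4 and Theorem~5]{BFGY}, which covers more general, time-dependent problems. It also uses the exact propagator and a convolution with the fast semigroup. There the limiting propagator stays outside the convolution and is differentiated in an integration by parts, and the decaying part of the initial state is estimated separately. Keeping $\rd$ inside the convolution and starting $\zb$ at $\rhb(0)$ removes both steps. It also avoids the reduced resolvent of \cite{ZCV,BFNPY}.

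Both of our ingredients are classical. Comparing integral equations that differ only in their kernels is the viewpoint of \cite{BK}, and bounding an error by the integral of a residual appears, for instance, in \cite[Lemma~2.1]{CHL}. The first ingredient, combined with Gr\"onwall's inequality, proves the bare convergence about as quickly as we do. That route introduces a factor $e^{\alpha T_2}$, however, and so does not give the polynomial gain condition of \cite{Wen}. The argument through \eqref{eq:aux} gives it with no additional estimate.

\section{Classical Behaviors under Strong Coupling}
\label{sec:cla}

In this section, we derive the results on reduced states from Theorem~\ref{thm:main}. Let $\Rc_j$ be the partial trace over all qubits other than $j$, and let $\rhb_j=\Rc_j\rhb$.

\begin{assumption}
\label{ass:sep}
The generator $\Ac$ is a sum of single-qubit Lindblad generators $\Lc_1,\dots,\Lc_n$, where $\Lc_j$ acts on qubit $j$.
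\end{assumption}

\subsection{Blended Reduced-state Dynamics}

Lindblad generators have traceless range, so Assumption~\ref{ass:sep} gives $\Rc_j\Ac=\Lc_j\Rc_j$. Consequently,
\[
\frac{d\rhb_j}{dt}=\Lc_j\rhb_j+K_c\sum_{k:\{j,k\}\in\mathbb E}a_{jk}(\rhb_k-\rhb_j).
\]
These equations are the starting point for the separable case in \cite{Wen}, and we read separability in this sense. We do not require a product initial state.

\begin{definition}[Blended Reduced-state Dynamics]
Under Assumption~\ref{ass:sep}, the blended reduced state $\rhb_{\rm b}(t)$ is the solution of
\begin{equation}
\label{eq:red}
\frac{d\rhb_{\rm b}}{dt}=\bar\Lc\rhb_{\rm b},\qquad\bar\Lc=\frac1n\sum_j\Lc_j,\qquad\rhb_{\rm b}(0)=\frac1n\sum_j\rhb_j(0).
\end{equation}
\end{definition}

This $\bar\Lc$ is the generator used in the proofs and in Example~1 of \cite{Wen}. The formula printed in Definition~1 there averages the operators $\Ls_l$ instead. The two differ in general because $\mathcal D(\Ls)$ is quadratic in $\Ls$, and our statements concern \eqref{eq:red}.

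\subsection{Tracking a Common Trajectory}

\begin{theorem}
\label{thm:traj}
Let Assumption~\ref{ass:sep} hold. For all $K_c>0$ and $t\ge0$,
\[
\max_j\nF{\rhb_j(t)-\rhb_{\rm b}(t)}\le M\Big(Ce^{-K_c\lambda t}+\frac{D(t)}{K_c}\Big).
\]
In particular, given $\eta>0$ and $T_2\ge T_1>0$, the left-hand side is at most $\eta$ on $[T_1,T_2]$ for all sufficiently large $K_c$.
\end{theorem}

Appendix~\ref{app:traj} contains the proof. This recovers \cite[Theorem~2]{Wen}, and a sufficient gain is \eqref{eq:gain} with $\eta/M$ in place of $\eta$.

\subsection{Approaching a Common Equilibrium}

Call \eqref{eq:red} \emph{relaxing} if it has a steady density operator $\rhb_{\rm r}$ that attracts every density operator. In that case, let $\mu>0$ be the smallest absolute value of a nonzero real part of an eigenvalue of $\bar\Lc$.

\begin{theorem}
\label{thm:eq}
Let Assumption~\ref{ass:sep} hold, and let \eqref{eq:red} be relaxing. There are constants $c,c'>0$, independent of $K_c$ and $\rhb(0)$, such that for all $K_c>0$ and $t\ge0$,
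\[
\max_j\nF{\rhb_j(t)-\rhb_{\rm r}}\le ce^{-\mu t/2}+\frac{c'}{K_c}.
\]
In particular, if $\eta>0$ and $K_c\ge2c'/\eta$, the left-hand side is at most $\max\{2ce^{-\mu t/2},\eta\}$.
\end{theorem}

Appendix~\ref{app:eq} contains the proof. The last bound implies \cite[Theorem~1]{Wen}, with the unspecified constant $L_c$ there taken equal to $c$.

\section{Conclusion}
\label{sec:con}

We have proved orbit attraction for time-independent, swap-coupled qubit networks on connected graphs by comparing the network with a single forced consensus system. The proof uses only the decay of the swap dynamics and the preservation of density operators, and it gives the optimal order in both the gain and the time horizon. For sums of single-qubit generators, the results on reduced states follow from the same bound. It remains natural to ask how far this comparison extends to switching graphs and to discrete-time gossip.

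\appendix
\section*{Appendix}

\section{Proof of Theorem \ref{thm:main}}
\label{app:main}

Fix $T>0$ and let $\beta:=\max_{0\le t\le T}\nF{\rd(t)}$, which is finite and does not depend on $K_c$. Write $\Ec(t):=e^{-K_ct\Qc}$, and let $0\le t\le T$. The solutions of \eqref{eq:blend} and \eqref{eq:aux} satisfy
\begin{align*}
\rd(t)&=\Pc\,\rhb(0)+\int_0^t\Pc\,\Ac\rd(s)\,ds,\\
\zb(t)&=\Ec(t)\rhb(0)+\int_0^t\Ec(t-s)\,\Ac\rd(s)\,ds.
\end{align*}
Subtracting these formulas and using \eqref{eq:decay}, we obtain
\begin{equation}
\label{eq:one}
\nF{\zb(t)-\rd(t)}\le Ce^{-K_c\lambda t}+\frac{\alpha\beta}{K_c\lambda}.
\end{equation}
Next, \eqref{eq:net} and \eqref{eq:aux} give
\[
\frac d{dt}(\rhb-\zb)=(\Ac-K_c\Qc)(\rhb-\zb)+\Ac(\zb-\rd),\qquad\rhb(0)-\zb(0)=0.
\]
By variation of constants, \eqref{eq:bounded}, and \eqref{eq:one},
\begin{equation}
\label{eq:two}
\nF{\rhb(t)-\zb(t)}\le M\alpha\int_0^t\nF{\zb(s)-\rd(s)}\,ds\le\frac{M\alpha}{K_c\lambda}(C+\alpha\beta t).
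\end{equation}
Adding \eqref{eq:one} and \eqref{eq:two} shows that $\rhb\to\rd$ uniformly on every $[T_1,T]$ with $T_1>0$ as $K_c\to\infty$. This is the convergence asserted in the theorem.

Since $\nF{\rhb(t)}\le1$, the convergence and the continuity of $\rd$ force $\beta\le1$. The same sum therefore gives \eqref{eq:main}. Under \eqref{eq:gain}, each of the two terms in \eqref{eq:main} is at most $\eta/2$ on $[T_1,T_2]$.\hfill$\square$

\section{Proof of Theorem \ref{thm:sym}}
\label{app:sym}

By variation of constants, $\rhb(t)=\Ec(t)\rhb(0)+\int_0^t\Ec(t-s)\Ac\rhb(s)\,ds$. Since $\Pc\Ec(t)=\Pc$,
\[
\rhb(t)-\Pc\rhb(t)=(\Ec(t)-\Pc)\rhb(0)+\int_0^t(\Ec(t-s)-\Pc)\Ac\rhb(s)\,ds.
\]
The bound follows from \eqref{eq:decay} and $\nF{\rhb(s)}\le1$. The stated gain makes each of its terms at most $\eta/2$ for $t\ge T_1$.\hfill$\square$

\section{Proof of Theorem \ref{thm:traj}}
\label{app:traj}

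Averaging over permutations gives $\Rc_j\Pc=\frac1n\sum_k\Rc_k$. By \eqref{eq:blend}, $\rd$ stays in the range of $\Pc$, so $\Rc_k\rd$ does not depend on $k$. Hence
\[
\frac d{dt}\Rc_j\rd=\frac1n\sum_k\Rc_k\Ac\rd=\frac1n\sum_k\Lc_k\Rc_k\rd=\bar\Lc\,\Rc_j\rd,\qquad\Rc_j\rd(0)=\rhb_{\rm b}(0).
\]
Thus $\Rc_j\rd=\rhb_{\rm b}$ and $\rhb_j-\rhb_{\rm b}=\Rc_j(\rhb-\rd)$. Applying \eqref{eq:bounded} with $\Phi=\Rc_j$, and then \eqref{eq:main}, proves the claim.\hfill$\square$

\section{Proof of Theorem \ref{thm:eq}}
\label{app:eq}

The traceless Hermitian $2\times2$ matrices form an $\bar\Lc$-invariant space spanned by differences of density operators, so $e^{t\bar\Lc}\to0$ on this space. The eigenvalues of $\bar\Lc$ there have negative real parts, which are therefore at most $-\mu$. We can thus fix $T>0$ such that $e^{T\bar\Lc}$ has norm at most $q:=e^{-\mu T/2}$ on this space.

Let $g(t):=\max_j\nF{\rhb_j(t)-\rhb_{\rm r}}\le2$ and $\bar\rhb(t):=\frac1n\sum_j\rhb_j(t)$. Apply Theorem~\ref{thm:traj} at time $T$, with $\rhb(t)$ as the initial state. Using $C\le1$ and $e^{-x}\le1/x$ for $x>0$, we get
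\[
\nF{\rhb_j(t+T)-e^{T\bar\Lc}\bar\rhb(t)}\le\frac B{K_c},\qquad
B:=\frac M\lambda\Big(\frac1T+\alpha+M\alpha(1+\alpha T)\Big).
\]
Since $\rhb_{\rm r}$ is steady and $\bar\rhb(t)-\rhb_{\rm r}$ is traceless, $\nF{e^{T\bar\Lc}\bar\rhb(t)-\rhb_{\rm r}}\le qg(t)$. Hence $g(t+T)\le qg(t)+B/K_c$, and iteration gives
\[
g(t)\le2q^{\lfloor t/T\rfloor}+\frac B{(1-q)K_c}\le\frac2q\,e^{-\mu t/2}+\frac B{(1-q)K_c}.
\]
Take $c=2/q$ and $c'=B/(1-q)$. The final assertion follows from $u+v\le2\max\{u,v\}$.\hfill$\square$

\end{document}
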